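# FedCDWA Revisited: A Counterexample and a Short Proof of a Corrected Convergence Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated prototype distillation trains a shared model against class statistics that change every round. For FedCDWA, Liu et al. (2026) state a descent inequality and a convergence rate for every client's loss. Both statements are false, so they cannot be proved at their printed strength. We give a two-client counterexample and then a short proof of a corrected theorem. The corrected client bound contains a gradient-disagreement term whose coefficient is optimal, and this term vanishes for the global loss. With normalized features and a classifier constant that also controls dependence on the features, the published bounds follow for the global loss with all their constants. The proof uses two short lemmas and no bound on the gradient variance.

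## 1. Introduction

Federated learning (FL) alternates local training with averaging at a server (McMahan et al., 2017). When clients hold different data, their updates pull the shared model in different directions. Prototype methods counter this by exchanging class statistics (Tan et al., 2022; Chen et al., 2023). FedCDWA (Liu et al., 2026) exchanges feature means, feature variances, and soft predictions. Its main theoretical results, Theorems 3.1 and 3.2 of that paper, bound the loss and the gradients of an arbitrary client.

The published proof follows a client through local training and then charges for replacing its model by the average. It has three problems.

First, step (3) of its Eq. (68) discards the inner product between the client's gradient and the averaging displacement. This term is of first order in the learning rate and can cancel all local progress. Second, its Eq. (71) varies the classifier's input, whereas the assumed Lipschitz bound concerns the classifier's parameters. Third, its alignment constants change when the features are rescaled, even if the losses and iterates do not.

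The first problem defeats the statement itself. **We therefore do not prove the theorem as printed.** We refute it and prove a corrected version. Our argument expands the loss once, from one server model to the next. This single expansion replaces both the local descent lemma and the model aggregation estimate of the original proof.

Our contributions are as follows:

- We refute both published statements, for every choice of loss weights and temperature and all small learning rates.
- We give one short proof that covers both client and global losses. Its descent coefficient is better than the published one, and its bound has no gradient-variance term.
- We show by examples that none of the three problems can be ignored.

## 2. Related Work

### 2.1. Federated Optimization under Data Heterogeneity

Stich (2019) and Yu et al. (2019) control local iterates through the second moment of the stochastic gradients, and we use their displacement estimate. Treating a whole round as one inexact gradient step is also standard (Karimireddy et al., 2020; Wang et al., 2020). The latter two papers use pairs of opposing clients in lower bounds, as our main example does. It is known that averaging can raise an individual client's loss; see Gwardys et al. (2026) for recent measurements. The convergence analyses just cited concern a fixed objective and do not account for moving prototypes.

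### 2.2. Prototype and Distillation Methods

FedProto (Tan et al., 2022) separates training with fixed prototypes from refreshing them. It bounds the refresh using Lipschitz continuity of the features. We keep both ideas, as do Liu et al. FedProto does not average models, so our counterexample does not apply to it.

FedHKD (Chen et al., 2023) states a similar per-client inequality with model averaging and is the closest predecessor of the FedCDWA analysis. FedNH (Dai et al., 2023) also studies client losses under changing prototypes. We know of no earlier correction or alternative proof of the FedCDWA theorems.

## 3. Methodology

### 3.1. Problem Formulation

We use the model analyzed in Appendix G of Liu et al. All clients participate and hold all $K$ classes. Client $j$ has data $\mathcal D_j$ and weight $w_j\propto|\mathcal D_j|$, with $\sum_jw_j=1$. As in that appendix, inter-class refinement and server-side distillation are omitted. All norms are Euclidean.

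A parameter $\phi$ determines a feature extractor $f(\cdot;\phi)$ and a classifier $h(\cdot;\phi)$. For a temperature $\tau>0$, put $q(v;\phi)=\operatorname{softmax}(h(v;\phi)/\tau)$. Over the class-$c$ samples of client $j$, let $\boldsymbol\mu_j^c(\phi)$ and $\boldsymbol\sigma_j^c(\phi)$ be the mean and coordinatewise variance of the features. Let $\boldsymbol p_j^c(\phi)$ be the mean of $q(f(x;\phi);\phi)$ over the same samples.

We number the warm-up round $t=0$. It uses only the cross-entropy loss, $\mathcal L_j^0=\mathrm{CE}_j$. For $t\ge1$ and weights $\xi,\alpha,\gamma\ge0$, the client loss is

$$
\begin{aligned}
\mathcal L_j^t(\phi)={}&\mathrm{CE}_j(\phi)+\frac{\xi}{K}\sum_c\mathrm{KL}\big(q(\boldsymbol\mu^{c,t};\phi)\,\|\,\boldsymbol p^{c,t}\big)\\
&+\frac{\alpha}{|\mathcal D_j|}\sum_{(x,y)\in\mathcal D_j}\|f(x;\phi)-\boldsymbol\mu^{y,t}\|^2+\frac{\gamma}{K}\sum_c\|\boldsymbol\sigma_j^c(\phi)-\boldsymbol\sigma^{c,t}\|^2 .
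\end{aligned}\tag{1}
$$

The global loss is $F^t=\sum_jw_j\mathcal L_j^t$.

Each client starts at the server model, $\phi_j^{0,t}=\phi^t$, and takes $E$ stochastic gradient steps

$$
\phi_j^{e+1,t}=\phi_j^{e,t}-\eta_eg_j^{e,t},\qquad 0<\eta_e\le\eta_0,\quad e=0,\dots,E-1.
$$

The server then averages the models and the statistics:

$$
\phi^{t+1}=\sum_jw_j\phi_j^{E,t},\qquad \boldsymbol s^{c,t+1}=\sum_jw_j\boldsymbol s_j^c(\phi_j^{E,t})\quad\text{for }\boldsymbol s\in\{\boldsymbol\mu,\boldsymbol\sigma,\boldsymbol p\}.\tag{2}
$$

### 3.2. The Published Statements

The assumptions and their constants are listed in Appendix B.1. Fix a client $i$, and let $G^t$ denote either $\mathcal L_i^t$ throughout or $F^t$ throughout. Write

$$
r=\eta_0EV,\qquad N_{e,t}=\mathbb E\|\nabla G^t(\phi_i^{e,t})\|^2,
$$

$$
C_{\rm total}=\xi C_{\rm KL}(L_2L_3r+M_p)+4\alpha L_2(R_f+R_\mu)M_\mu r+4\gamma L_2M_\sigma r .
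$$

Since the local gradients are random, we take total expectations on both sides of the published bounds. Theorem 3.1 of Liu et al. then asserts, for $G^t=\mathcal L_i^t$, that

$$
\begin{aligned}
\mathbb EG^{t+1}(\phi^{t+1})\le{}&\mathbb EG^t(\phi^t)-\sum_{e=0}^{E-1}\Big(\eta_e-\frac{\eta_e^2L_1}{2}\Big)N_{e,t}\\
&+2L_1r^2+\frac{\eta_0^2L_1E\sigma^2}{2}+C_{\rm total}.
\end{aligned}\tag{P1}
$$

Their Theorem 3.2 asserts, for $\eta_e=\eta_0$, that

$$
T\ge\frac{2\Delta}{B}\quad\Longrightarrow\quad\frac1{TE}\sum_{t=1}^T\sum_{e=0}^{E-1}N_{e,t}\le\epsilon.\tag{P2}
$$

Here $\Delta=\mathbb EG^1(\phi^1)-\mathcal L^*$, where $\mathcal L^*$ bounds every $G^t$ from below. The denominator

$$
B=\epsilon E(2\eta_0-\eta_0^2L_1)-4L_1r^2-\eta_0^2L_1E\sigma^2-2C_{\rm total}
$$

is understood to be positive.

### 3.3. Convergence Analysis

Let $L_h$ be the Lipschitz constant of $h/\tau$ in its feature input. Define the gradient disagreement and the refresh cost by

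$$
\Gamma_t=\mathbb E\big\langle\nabla G^t(\phi^t),\,\nabla G^t(\phi^t)-\nabla F^t(\phi^t)\big\rangle,
$$

$$
C=\xi C_{\rm KL}(L_2L_hr+M_p)+4\alpha L_2M_\mu r+8\gamma R_fL_2M_\sigma r .
$$

For the global loss, $\Gamma_t=0$. The following results are proved in Appendix B.

**Theorem 3.1** (Corrected Convergence). *Under Assumptions B.1–B.6, for every $t\ge1$,*

$$
\mathbb EG^{t+1}(\phi^{t+1})\le\mathbb EG^t(\phi^t)-\sum_{e=0}^{E-1}\eta_e\,(N_{e,t}-\Gamma_t)+2L_1r^2+C.\tag{3}
$$

**Theorem 3.2** (Corrected Rate). *If also $\eta_e=\eta_0$, then for every $T\ge1$, with $\bar\Gamma=\frac1T\sum_{t=1}^T\Gamma_t$,*

$$
\frac1{TE}\sum_{t=1}^T\sum_{e=0}^{E-1}N_{e,t}\le\bar\Gamma+\frac{\Delta/T+2L_1r^2+C}{\eta_0E}.\tag{4}
$$

**Corollary 3.3** (Published Constants). *Suppose Assumptions B.1–B.6 hold with $R_f=R_\mu=\frac12$ and $L_h\le L_3$. Then (P1) and (P2) hold for the global loss. They hold for every client loss after adding $\Gamma_t\sum_e\eta_e$ and $\bar\Gamma$, respectively, to their upper bounds.*

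The two conditions of the corollary affect the value of $C_{\rm total}$, but they exclude no run satisfying the assumptions. Replacing $f,\ h(\cdot),\ \alpha,\ \gamma$ by $\lambda f,\ h(\cdot/\lambda),\ \alpha/\lambda^2,\ \gamma/\lambda^4$ changes no loss and no iterate. Taking $\lambda=1/(2R_f)$ puts all features, and hence all prototypes, in the ball of radius $\frac12$. One can then enlarge $L_3$ if necessary.

Like the published rate, (4) has an error floor that need not vanish as $\eta_0\to0$.

## 4. Counterexample

**Proposition 4.1.** *Let $\xi,\alpha,\gamma\ge0$, $\tau>0$, $E\ge1$, and $\eta_e=\eta\le1/(10E)$. There is an instance satisfying Assumptions B.1–B.6 in which, for every client, (P1) fails in every round and (P2) fails for $\epsilon=\frac12$.*

*Proof.* Take two classes and two clients, indexed by $s=\pm1$. Client $s$ has four samples: the inputs $\pm\frac14(1,s)$, each occurring with both labels. Use the fixed extractor $f(x)=x$ and the linear classifier

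$$
h(v;\phi)=(z,-z),\qquad z=4(v_1+\phi v_2),\qquad\phi\in\mathbb R .
$$

Run exact gradient steps from $\phi^0=0$.

For every $\phi$, each class on each client has mean $0$, variance $(\frac1{16},\frac1{16})$, and mean soft prediction $(\frac12,\frac12)$. Also $q(0;\phi)=(\frac12,\frac12)$. The distillation and variance terms therefore vanish, leaving

$$
\mathcal L_s^t(\phi)=\log\big(2\cosh(1+s\phi)\big)+\alpha/8 .
$$

We may take $L_1=V=1$, $R_f=R_\mu=\frac12$, and $\sigma=L_2=M_\mu=M_\sigma=M_p=0$. Thus $C_{\rm total}=0$, whatever the values of $L_3$ and $C_{\rm KL}$.

In a round starting at $0$, the quantity $z_e=1+s\phi_s^{e,t}$ satisfies

$$
z_0=1,\qquad z_{e+1}=z_e-\eta\tanh z_e
$$

on both clients. The two local models are therefore negatives of each other, and $\phi^t=0$ for all $t$. Moreover $z_e\in[0.9,1]$. In particular the iterates are bounded, so the assumptions on the classifier hold. We also have

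$$
N_{e,t}=\tanh^2z_e\ge\tanh^2(0.9)>\tfrac12 .
$$

Neither the server model nor the loss changes between rounds. Hence (P1) would give

$$
0\le\eta E\big(-\tfrac12+\tfrac\eta4+2\eta E\big)<0 .
$$

For $\epsilon=\frac12$, we have $B=\eta E(1-\frac\eta2-4\eta E)>0$. The hypothesis of (P2) thus holds for large $T$, while its conclusion fails for every $T$. $\square$

The omitted parts of FedCDWA do not affect this example. Adaptive weighting and inter-class refinement average identical statistics. Server-side distillation has zero gradient because $h(0;\phi)=0$. The violations are strict, so they also persist if the zero constants are replaced by small positive ones.

Reading the gradient in (P1) as the global gradient does not rescue the client bound either. Take $E=1$ and start from $\phi^0=\frac12$. The derivative of $F^t$ is positive there and that of $\mathcal L_{-1}^t$ is negative. For small $\eta$, the loss of client $-1$ therefore rises by order $\eta$ in round 1, while (P1) allows at most $2\eta^2$.

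## 5. Conclusion

The published per-client guarantees for FedCDWA fail because averaging can undo local descent. One expansion between consecutive server models identifies the missing term and yields a corrected theorem. Under the conventions of Corollary 3.3, the global loss satisfies the published bounds. Extending these positive results to inter-class refinement and server-side distillation would require further analysis.

## Impact Statement

This paper concerns the theoretical guarantees of FedCDWA and makes no claim about its reported accuracy. A guarantee for the average loss should not be read as a guarantee for each participant.

## A. Ablation of the Corrections

This appendix shows that each correction is needed. It is not used in the proof of the theorems. All examples use two classes, exact gradients, and $E=1$.

### A.1. Effect of Gradient Disagreement

In Proposition 4.1, $\Gamma_t=N_{0,t}=\tanh^21$ and $C=0$. Replacing $\Gamma_t$ by $\kappa\Gamma_t$ in (3) would give $0\le-(1-\kappa)\eta\tanh^21+2\eta^2$. For any $\kappa<1$, this fails when $\eta$ is small. The coefficient of $\Gamma_t$ is therefore optimal.

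### A.2. Effect of the Classifier Constant

Take one client with inputs $x=\pm1$, each occurring with both labels. Let $\alpha=\gamma=0$, $\xi>0$, $\tau=1$, and $f(x;\phi)=(x,\phi)$. Use the fixed classifier

$$
h(v)=(z,-z),\qquad z=v_1v_2+(1-v_1^2)\,u(v_2),
$$

where $u:\mathbb R\to[0,1]$ is smooth. The classifier has no parameters and the mean soft predictions are uniform, so $L_3=M_p=C_{\rm total}=0$. Both prototypes equal $(0,\phi^t)$, giving

$$
F^t(\phi)=\log(2\cosh\phi)+\xi\,\mathrm{KL}\big(\operatorname{softmax}(u(\phi^t),-u(\phi^t))\,\|\,(\tfrac12,\tfrac12)\big).
$$

Thus $L_1=V=1$. Starting from $\phi^0=1$ with $\eta<1$, the iterates are distinct, lie in $(0,1]$, and do not depend on $u$.

Choose $u$ with $u(\phi^1)=0$ and $u(\phi^2)=1$. In round 1, the distillation term rises by a positive constant and the cross-entropy falls by at most $\eta$. For small $\eta$, (P1) therefore fails even for the global loss if $L_3$ controls only the parameters.

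### A.3. Effect of Feature Scale

Take two clients. Client $j$ has three samples of class $j$ at $x=1$ and one sample of the other class at $x=-1$. Let

$$
h=0,\qquad f(x;\phi)=\lambda(x+\sin\phi),\qquad\alpha=\lambda^{-2},\qquad\xi=\gamma=0,\qquad\phi^0=0 .
$$

By induction, the two clients have the same iterates, both prototypes equal $\lambda\sin\phi^t$, and

$$
\mathcal L_j^t(\phi)=F^t(\phi)=\log2+1+d+d^2,\qquad d=\sin\phi-\sin\phi^t .
$$

Hence $F^t(\phi^t)$ is constant, while $\phi^1=0$ and $N_{0,1}=1$.

We may take $V=5$, $L_1=7$, $L_2=\lambda$, $R_f=R_\mu=2\lambda$, and $M_\mu=3\lambda$. Then $C_{\rm total}=240\lambda\eta$, and (P1) at $t=1$ reads $0\le-\eta+240\lambda\eta+O(\eta^2)$. This fails for small $\lambda$ and $\eta$. The published constant is therefore invalid at arbitrary feature scales, even for the global loss.

## B. Convergence Analysis

### B.1. Assumptions

Assumptions B.1–B.5 are those of Liu et al., with the round indices and quantifiers made explicit.

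**Assumption B.1** (Lipschitz Bounds). Each $\nabla\mathcal L_j^t$ is $L_1$-Lipschitz. The maps $f$ and $h$ are respectively $L_2$- and $L_3$-Lipschitz in their parameters.

**Assumption B.2** (Stochastic Gradients). Conditionally on the past, the stochastic gradient at any parameter is unbiased and has variance at most $\sigma^2$.

**Assumption B.3** (Second Moments). Its conditional second moment is at most $V^2$. In particular, $\|\nabla\mathcal L_j^t\|\le V$.

**Assumption B.4** (Knowledge Discrepancy). For $t\ge1$ and every local iterate $\phi=\phi_j^{e,t}$ with $0\le e\le E$,

$$
\|\boldsymbol\mu_j^c(\phi)-\boldsymbol\mu^{c,t}\|\le M_\mu,\quad\|\boldsymbol\sigma_j^c(\phi)-\boldsymbol\sigma^{c,t}\|\le M_\sigma,\quad\|\boldsymbol p_j^c(\phi)-\boldsymbol p^{c,t}\|\le M_p .
$$

**Assumption B.5** (Bounded Features). Along the run, $\|f(x;\phi)\|\le R_f$ and $\|\boldsymbol\mu^{c,t}\|\le R_\mu$.

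The original proof also uses a lower bound on probabilities in its Eq. (48), and Lipschitz dependence on the features in its Eq. (71). It lists neither as an assumption. We state them in the following form.

**Assumption B.6** (Classifier Regularity). At every iterate $\phi$, on the ball $\|v\|\le R_f$, the map $v\mapsto h(v;\phi)/\tau$ is $L_h$-Lipschitz and all entries of $q(v;\phi)$ are at least $\delta>0$.

We set $C_{\rm KL}=\sqrt K/\delta$, the value produced by the original argument. Our lemmas do not use $\sigma$, $L_3$, or $R_\mu$.

### B.2. Lemmas

The triangle inequality in $L^2$ and Assumption B.3 give

$$
\big(\mathbb E\|\phi_j^{e,t}-\phi^t\|^2\big)^{1/2}\le e\eta_0V\le r.\tag{5}
$$

By convexity, also $\mathbb E\|\phi^{t+1}-\phi^t\|^2\le r^2$.

**Lemma B.7** (Model Step). *For $t\ge1$,*

$$
\mathbb E\big[G^t(\phi^{t+1})-G^t(\phi^t)\big]\le-\sum_{e=0}^{E-1}\eta_e(N_{e,t}-\Gamma_t)+2L_1r^2 .
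$$

*Proof.* Put

$$
a=\nabla G^t(\phi^t),\quad b=\nabla F^t(\phi^t),\quad a_e=\nabla G^t(\phi_i^{e,t}),\quad b_e=\sum_jw_j\nabla\mathcal L_j^t(\phi_j^{e,t}).
$$

The vector $a$ is determined before the round begins. Smoothness and unbiasedness therefore give

$$
\mathbb E\big[G^t(\phi^{t+1})-G^t(\phi^t)\big]\le-\sum_e\eta_e\,\mathbb E\langle a,b_e\rangle+\tfrac12L_1r^2.\tag{6}
$$

Now use the identity

$$
-\langle a,b_e\rangle=-\|a_e\|^2+\langle a,a-b\rangle+\langle a_e+a,\,a_e-a\rangle+\langle a,\,b-b_e\rangle .
$$

The first two terms have expectations $-N_{e,t}$ and $\Gamma_t$. By (5), both $\mathbb E\|a_e-a\|$ and $\mathbb E\|b_e-b\|$ are at most $L_1e\eta_0V$. Since $\|a\|,\|a_e\|\le V$, the last two terms have total expectation at most $3L_1e\eta_0V^2$. Substitute into (6) and use $\sum_e3L_1\eta_e\,e\eta_0V^2\le\frac32L_1r^2$. $\square$

**Lemma B.8** (Knowledge Refresh). *For $t\ge1$ and every client $k$,*

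$$
\mathbb E\big[\mathcal L_k^{t+1}(\phi^{t+1})-\mathcal L_k^t(\phi^{t+1})\big]\le C .
$$

*Proof.* **Part 1: Movement of the statistics.** Let $D=\sum_jw_j\|\phi_j^{E,t}-\phi_j^{E,t-1}\|$. A weighted mean minimizes the weighted sum of squared distances, so

$$
\sum_jw_j\|\phi_j^{E,t-1}-\phi^t\|^2\le\sum_jw_j\|\phi_j^{E,t-1}-\phi^{t-1}\|^2 .
$$

The triangle inequality through $\phi^t$, Cauchy–Schwarz, and (5) now give $\mathbb ED\le2r$.

Fix a class. Write unprimed symbols for its global statistics in round $t$, and primed symbols for those in round $t+1$. We claim that

$$
\|\boldsymbol\mu'-\boldsymbol\mu\|\le L_2D,\qquad\|\boldsymbol\sigma'-\boldsymbol\sigma\|\le2R_fL_2D,\qquad\|\boldsymbol p'-\boldsymbol p\|\le M_p.\tag{7}
$$

The first and third bounds follow from (2) by averaging Assumptions B.1 and B.4.

For the second, let $u,u'$ be one client's centered class features at parameters $\phi,\phi'$. The two variances differ by the sample mean of the coordinatewise product $(u'-u)\odot(u'+u)$. Centering does not increase a mean square, so the two factors have root mean square norms at most $L_2\|\phi'-\phi\|$ and $2R_f$. Apply $\|x\odot y\|\le\|x\|\|y\|$ and Cauchy–Schwarz, then average over clients.

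**Part 2: Change in the loss.** The cross-entropy is unchanged. For the two quadratic terms, use

$$
\|v-y'\|^2-\|v-y\|^2\le2\langle v-y',\,y-y'\rangle .
$$

The right side is affine in $v$, so averaging over a class replaces the features by their mean. Assumption B.4 applies at $\phi_k^{0,t+1}=\phi^{t+1}$. Together with (7), it shows that the prototype term rises by at most $2\alpha M_\mu L_2D$ and the variance term by at most $4\gamma M_\sigma R_fL_2D$.

For the distillation term, consider probability vectors with entries at least $\delta$. On this convex set, the partial derivatives $1+\log(q_\ell/p_\ell)$ and $-q_\ell/p_\ell$ of $\mathrm{KL}(q\|p)$ have absolute value at most $1/\delta$. Thus KL is $C_{\rm KL}$-Lipschitz in each argument.

Softmax is $\frac12$-Lipschitz (Alghamdi et al., 2022), because its symmetric Jacobian $\operatorname{diag}(q)-qq^\top$ has absolute row sums $2q_\ell(1-q_\ell)\le\frac12$. By Assumption B.6 and (7), the distillation term therefore rises by at most $\xi C_{\rm KL}(\frac12L_hL_2D+M_p)$.

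Adding the three bounds and using $\mathbb ED\le2r$ gives $C$. $\square$

### B.3. Theorems

*Proof of Theorem 3.1.* Lemma B.8 holds for each client, and hence also for their weighted average. Add it to Lemma B.7. $\square$

*Proof of Theorem 3.2.* Sum (3) over $t=1,\dots,T$, use $G^{T+1}\ge\mathcal L^*$, and divide by $\eta_0TE$. $\square$

*Proof of Corollary 3.3.* The conditions give $C\le C_{\rm total}$. Hence (3) implies (P1) with $\Gamma_t\sum_e\eta_e$ added. If $B>0$ and $T\ge2\Delta/B$, then

$$
\Delta/T\le B/2\le\epsilon\eta_0E-2L_1r^2-C,
$$

so the right side of (4) is at most $\bar\Gamma+\epsilon$. For the global loss, every $\Gamma_t$ is zero. $\square$
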